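# Faster Second Order Methods for Network Optimization: Below the Two-Thirds Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order methods for network flow optimization spend most of their effort on diagonally dominant linear systems. When the network is large and the costs are ill-conditioned, the best known bounds on the number of steps are $\tilde O(R_\infty)$ and $\tilde O(R_2^{2/3})$, where $R_p$ is the scaled $\ell_p$ distance from the initial dual point to the optimum. In this paper, we propose a method that reaches quadratic convergence after $\tilde O(R_p^{p/(p+1)})$ approximate solves, simultaneously for all $p\in[1,\infty]$. In particular, $\tilde O(\sqrt{R_1})$ solves suffice. The bound is free of the graph spectrum, and is polylogarithmic in the network size and in the condition number of the costs. It strengthens the convergence theorem of Tutunov, Bou Ammar and Jadbabaie (2015) under the same assumptions. We finally show that every one of these exponents is optimal for a class of methods containing the usual Newton variants.

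## I. INTRODUCTION

Network flow problems are usually distributed by passing to the dual, whose gradient is local and whose Hessian is a weighted Laplacian. Accelerated Dual Descent [2] approximates the Newton direction by a truncated series. Tutunov, Bou Ammar and Jadbabaie [1] compute it to any precision with a distributed linear solver.

Their main theorem concerns costs with curvature in $[\gamma,\Gamma]$ and $\delta$-Lipschitz inverse curvature. It gives a strict decrease phase, a quadratic phase, and a linear terminal phase. Let $K=\Gamma/\gamma$, let $\mu_2,\mu_n$ be the extreme nonzero Laplacian eigenvalues, and let $q$ be the dual function. Their step size is at most $(\mu_2/(K\mu_n))^2$, and their bound for the first phase is of order
$$K\left(\frac{\mu_n}{\mu_2}\right)^2Z,\qquad Z=\frac{2\delta^2\Gamma\,(q(\lambda_0)-q^*)}{\mu_2}.\tag{1}$$

Later work does much better, because the dual is quasi-self-concordant [3]. Put $R_p=\delta\min_{\lambda^*}\|\lambda_0-\lambda^*\|_p$, with the minimum over dual optima. Box-constrained Newton methods [4], [5] take $\tilde O(R_\infty)$ steps. Ball acceleration [6], [7] takes $\tilde O(R_2^{2/3})$ steps, and this exponent is optimal for ball oracles [6]. Running it in the Laplacian seminorm gains at most a constant when $\mu_2$ is bounded below, as in [1]. An oracle for $\ell_p$ balls gives the exponent $p/(p+1)$ for $p\ge2$, but the exponent stays at $2/3$ for $p<2$ [8].

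In this paper, we use the network structure to go below $2/3$. Let $h_\star$ be the least $h\ge1$ such that some dual optimum satisfies
$$\sum_i\big(\delta|\lambda_i^*-\lambda_{0,i}|-h\big)_+\le h^2.\tag{2}$$
Without knowing $h_\star$, our method reaches quadratic convergence after $\tilde O(h_\star)$ linear solves, and
$$h_\star\le\max\{1,R_p^{p/(p+1)}\}\qquad\text{for every }p\in[1,\infty].$$
Up to logarithms, this recovers all the bounds above. To our knowledge, the range $p<2$ and the mixed bound (2) are new.

The gain is polynomial. For one source and one sink exchanging $F$ units on a well-connected network, the guarantee improves from $F^{2/3}$ to $F^{1/2}$. If one scaled dual variable must move by $h^2$, and $h^4$ others by $\pm h$ in equal numbers, then $h_\star\le h$, while $R_\infty$ and $R_2^{2/3}$ are both of order $h^2$.

Bounds polynomial in $K$ or in the network size, such as those of accelerated gradient, interior point and width-reduced methods [9], [10], are incomparable with ours. Almost-linear time sequential algorithms [11] concern a different resource.

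We follow a path of shrinking regularization, as in [12], and control it by the $\ell_p$ contraction of resolvents [13]. The main new ingredient is an accelerated method that keeps the flow through every node small by offsetting edge voltages. It exploits a bound on curvature by flow, reminiscent of the relaxed smoothness of [14]. The local analysis is the standard one for inexact Newton methods [15].

Section II collects background, and Section III states the problem. Section IV develops the solver for one regularized stage. Section V proves the main theorem, Section VI proves the lower bound, and Section VII concludes. All lemmas are proved in the Appendix.

## II. BACKGROUND

### A. SDDM Linear Systems

Let $\mathcal G$ be a connected directed graph without loops, with $n\ge2$ nodes, $m$ edges and node-edge incidence matrix $A$. A *Laplacian* is a matrix $L=A\,\mathrm{diag}(w)A^{\mathsf T}$ with positive weights $w$. We write $\mathcal L=AA^{\mathsf T}$ and $\|v\|_M^2=v^{\mathsf T}Mv$. Adding a positive multiple of $I$ to a Laplacian gives a symmetric diagonally dominant M-matrix (SDDM).

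**Definition 1.** Let $M=L+tI$ with $t\ge0$, and let $r$ lie in the range of $M$. A *solve* of precision $\epsilon$, written $\mathrm{Solve}(M,r)$, returns any $y$ with $\|y-M^\dagger r\|_M\le\epsilon\|M^\dagger r\|_M$.

This is the primitive used in [1]. As there, arithmetic and evaluations of one-dimensional edge functions and their inverses are exact.

**Lemma 1.** *Let $L$ be a Laplacian and $p\in[1,\infty]$. For every $r$:*

1. $\|(I+L)^{-1}r\|_p\le\|r\|_p$.
2. *If all weights are at least one, then $\|L^\dagger r\|_p\le16\mu_2^{-1}(\log_2n)\|r\|_p$.*

### B. Loads & Splittings

The *load* of a flow $x$ at node $i$ is $\ell_i(x)=\sum_{e\ni i}|x_e|$. A flow is *downhill* if, for some $u$, every $x_e$ has the sign of the voltage $(A^{\mathsf T}u)_e$.

**Lemma 2.** *A downhill flow satisfies $|x_e|\le\frac12\|Ax\|_1$ and $\ell_i(x)\le\|Ax\|_1$. For any flow $x$ and any $v$,*
$$\sum_e|x_e|(A^{\mathsf T}v)_e^2\le2\max_i\ell_i(x)\,\|v\|_2^2.\tag{3}$$

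Let $[v]_t$ denote the entrywise clipping of $v$ to $[-t,t]$.

**Definition 2.** The *index* of $v$ is $\mathfrak h(v)=\min\{h\ge1:\|v-[v]_h\|_1\le h^2\}$.

**Lemma 3.** *For $h\ge1$, we have $\mathfrak h(v)\le h$ if and only if $v=v'+v''$ with $\|v'\|_1\le h^2$ and $\|v''\|_\infty\le h$. Moreover, $\mathfrak h(v)\le\max\{1,\|v\|_p^{p/(p+1)}\}$ for all $p\in[1,\infty]$.*

We call $v'$ the concentrated part and $v''$ the diffuse part.

## III. NETWORK FLOW OPTIMIZATION

Given $b\perp\mathbf 1$, the problem is to minimize $\sum_e\Phi_e(x_e)$ subject to $Ax=b$.

### A. The Dual Problem

We minimize the convex function
$$q(\lambda)=\sum_e\max_{t}\big[(A^{\mathsf T}\lambda)_e\,t-\Phi_e(t)\big]-b^{\mathsf T}\lambda .$$
With $x_e(\lambda)=\dot\Phi_e^{-1}((A^{\mathsf T}\lambda)_e)$, its gradient is $g(\lambda)=Ax(\lambda)-b$. Its Hessian $H(\lambda)$ is the Laplacian with weights $1/\ddot\Phi_e(x_e(\lambda))$.

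### B. Assumptions and Properties of the Dual

**Assumption 1.** Each $\Phi_e$ is twice continuously differentiable, and for positive constants $\gamma,\Gamma,\delta$,
$$\gamma\le\ddot\Phi_e\le\Gamma,\qquad\big|1/\ddot\Phi_e(x)-1/\ddot\Phi_e(y)\big|\le\delta|x-y|.$$

This is Assumption 2 of [1], whose Lipschitz condition on the inverse Hessian is printed there without the derivative marks. We do not need $\mathcal G$ to be non-bipartite or $\mu_2$ to be bounded below.

Rescale by setting
$$Q(u)=\delta^2\Gamma\,q(\lambda_0+u/\delta),\qquad Q_\sigma(u)=Q(u)+\tfrac\sigma2\|u\|_2^2 .$$
The Hessians of $Q$ are Laplacians with weights in $[1,K]$. The number $h_\star$ is the least index of a minimizer of $Q$.

**Definition 3.** A *stage function* with parameters $(c,\Theta)$, $\Theta\ge2$, is a $C^2$ function
$$f(u)=\sum_e\Psi_e\big((A^{\mathsf T}u)_e\big)+\tfrac12\|u\|_2^2+c^{\mathsf T}u$$
with $\nabla^2f\preceq\Theta I$, in which $\psi_e=\Psi_e'$ vanishes at zero, $w_e=\Psi_e''$ has a positive lower bound, and
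$$|w_e(s)-w_e(t)|\le|\psi_e(s)-\psi_e(t)|\qquad\text{for all }s,t.\tag{4}$$

**Lemma 4.** *For any $v$ and $\sigma>0$, the function $u\mapsto(Q_\sigma(v+u)-Q_\sigma(v))/\sigma$ is a stage function with $c=\nabla Q_\sigma(v)/\sigma$ and $\Theta=2+2mK/\sigma$. In any stage function, $\ln w_e$ is 1-Lipschitz. If $f$ is $Q$ or a stage function, and $\|A^{\mathsf T}d\|_\infty\le t$, then*
$$e^{-t}\nabla^2f(u)\preceq\nabla^2f(u+d)\preceq e^{t}\nabla^2f(u).\tag{5}$$

For a stage function we also use the secant identity
$$\nabla f(u+d)-\nabla f(u)=M(u,d)\,d,\qquad M(u,d)=\int_0^1\nabla^2f(u+td)\,dt.\tag{6}$$
Here $M(u,d)$ is $I$ plus a Laplacian whose weights are difference quotients of the $\psi_e$.

## IV. DISTRIBUTED STAGE SOLVERS

The outcome of this section is the following lemma.

**Lemma 5.** *Let $f$ be a stage function with $\mathfrak h(c)\le h$. A point with $\|\nabla f(u)\|_\infty\le1$ can be computed with $O(h\log(mh\Theta))$ solves of precision*
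$$\epsilon\le\min\Big\{\frac1{1300h},\ \frac1{10\Theta\sqrt n}\Big\}.\tag{7}$$

We give one solver for each part of $c$.

### A. The "Concentrated" Solver

Suppose that $\|c\|_1\le F:=h^2$, and let $u^\circ$ minimize $f$. By (6) and Lemma 1, $\|u^\circ\|_1\le F$. Put $s^\circ=A^{\mathsf T}u^\circ$ and $x^\circ=\psi(s^\circ)$. This flow is downhill and $Ax^\circ=-c-u^\circ$, so Lemma 2 gives
$$\|s^\circ\|_\infty\le F,\qquad x^\circ\in\mathcal X:=\{x:\ell_i(x)\le2F\text{ for all }i\}.\tag{8}$$

By (3) and (4), the Hessian differs from its initial value by $O(F)$ wherever all loads are $O(F)$. This suggests that $\sqrt F$ accelerated steps should suffice. The obstacle is that accelerated iterates need not have small loads. We enforce small loads by subtracting an offset $r$ from the voltages, at the price
$$S(r)=\max_{x\in\mathcal X}x^{\mathsf T}r .$$

A small part of each edge function is exempted from the offset, in order to preserve quadratic growth. Let $a_e=w_e(0)$, and define
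$$\varphi_e(s)=\psi_e(s)-\tfrac{a_e}6[s]_1,\qquad\Upsilon(s)=\sum_e\int_0^{s_e}\varphi_e(t)\,dt,$$
$$\chi(s)=\int_0^s\big([t]_1+t-[t]_F\big)dt,\qquad f_0(u)=\sum_e\tfrac{a_e}6\chi\big((A^{\mathsf T}u)_e\big)+\tfrac12\|u\|_2^2+c^{\mathsf T}u .$$
Since $w_e\ge a_e/3$ on $[-1,1]$, we have $w_e/2\le\varphi_e'\le w_e$ almost everywhere. Hence $\varphi_e$ is an increasing bijection, and with (4),
$$\tfrac12|\psi_e|\le|\varphi_e|\le|\psi_e|,\qquad\varphi_e'\le a_e+2|\varphi_e|.\tag{9}$$
The extended objective, its gap, and the preconditioner are
$$G(u,r)=f_0(u)+\Upsilon(A^{\mathsf T}u-r),\qquad\Delta(u,r)=G(u,r)+S(r)-G(u^\circ,0),$$
$$P=2A\,\mathrm{diag}(a)A^{\mathsf T}+140F\,I .$$

**Lemma 6.** *For all $u$ and $r$, $\ \|u-u^\circ\|_P^2\le328F\,\Delta(u,r)$.*

Minimizing over $r$ exactly would amount to a weighted fractional matching problem. Because we may exceed the capacities in $\mathcal X$ by a constant factor, a version of the classical greedy matching rule is enough.

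> **Algorithm 1:** $\mathrm{Trim}(s)$, with tolerance $\zeta>0$
>
> 1. Set $x=0$ and mark all nodes open. Each $x_e$ will carry the sign of $s_e$.
> 2. For $\tau=\|s\|_\infty,\frac12\|s\|_\infty,\dots$, through the first value that is at most $\zeta/(nF)$, repeat $\lceil\log_2(20m)\rceil$ times:
>    - each edge with two open ends sets $|x_e|\leftarrow\min\{|\varphi_e(s_e-[s_e]_\tau)|,\ 2|x_e|+F/m\}$;
>    - each open node with $\ell_i(x)\ge8F$ closes.
> 3. Return $\rho=s-\varphi^{-1}(x)$.

**Lemma 7.** *The output $\rho$ and the flow $x=\varphi(s-\rho)$ satisfy $|s_e-\rho_e|\le|s_e|$ for all $e$, and*
$$\max_i\ell_i(x)\le17F,\qquad S(\rho)\le x^{\mathsf T}\rho+\zeta .$$

We insert this routine into a restarted accelerated gradient scheme [10], [16].

> **Algorithm 2:** $\mathrm{Concentrated}(f,h)$
>
> Set $T=\lceil60h\rceil$, $\zeta=1/(11000FT\Theta^2)$ and $u=0$.
>
> Repeat $\lceil\log_2(2\Theta^2F^2(2\Theta+140F))\rceil$ times: set $z=u$ and $r=0$, and for $k=0,\dots,T-1$, with $\theta=2/(k+2)$, do
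>
> 1. $y=(1-\theta)u+\theta z$;
> 2. $\rho=\mathrm{Trim}(A^{\mathsf T}y-(1-\theta)r)$ and $r'=(1-\theta)r+\rho$;
> 3. $d=\mathrm{Solve}(P,-\nabla_uG(y,r'))$;
> 4. $\rho^+=\mathrm{Trim}(A^{\mathsf T}(y+d)-r')$;
> 5. $(u,z,r)\leftarrow(y+d,\ z+d/\theta,\ r'+\rho^+)$.
>
> Return $u$.

**Analysis of Algorithm 2.** The second inequality of Lemma 7 lets each offset pay for itself, and the first supplies smoothness with respect to $P$.

**Lemma 8.** *If $\|c\|_1\le h^2$ and (7) holds, Algorithm 2 uses $O(h\log(h\Theta))$ solves and returns $u$ with $\|\nabla f(u)\|_\infty\le1$. The entries of all inputs to $\mathrm{Trim}$ are bounded by a polynomial in $h$ and $\Theta$.*

### B. The "Diffuse" Solver

The second solver removes a constant amount from the gradient in each pass. It uses the classical secant (Kačanov) iteration, whose iterates stay in a small box by Lemma 1. Inverse positivity is used in a related way for M-matrix scaling in [17].

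> **Algorithm 3:** $\mathrm{Diffuse}(f,u)$
>
> While $\|\nabla f(u)\|_\infty>1$:
>
> 1. set $r=[\nabla f(u)]_{1/40}$ and $d=0$;
> 2. repeat $\lceil\log_4(10\Theta\sqrt n)\rceil$ times: $d\leftarrow\mathrm{Solve}(M(u,d),-r)$;
> 3. set $u\leftarrow u+d$.
>
> Return $u$.

**Lemma 9.** *If (7) holds, each pass lowers $\|\nabla f(u)\|_\infty$ by at least $1/80$.*

To obtain Lemma 5, run Algorithm 2 on $f(u)-[c]_h^{\mathsf T}u$, whose linear term has $\ell_1$ norm at most $h^2$. Its output satisfies $\|\nabla f(u)\|_\infty\le h+1$. From there, Algorithm 3 stops within $\lceil80h\rceil$ passes.

## V. THE DISTRIBUTED NEWTON METHOD

The method halves the regularization until full Newton steps are safe.

> **Algorithm 4**
>
> 1. Set $v=0$ and $\sigma=\|\nabla Q(0)\|_\infty$.
> 2. While $\|\nabla Q(v)\|_1>1/(8\sqrt n)$:
>    - halve $\sigma$ and form the stage function of Lemma 4;
>    - let $h\ge1$ be the least power of two with $\|c-[c]_h\|_1\le h^2$;
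>    - compute $u$ by Lemma 5 and set $v\leftarrow v+u$.
> 3. From $\lambda_1=\lambda_0+v/\delta$, iterate $\lambda_{k+1}=\lambda_k+\mathrm{Solve}(H(\lambda_k),-g(\lambda_k))$.

We measure accuracy by the scaled Newton decrement $\nu_k=\delta\sqrt\Gamma\,\|g(\lambda_k)\|_{H(\lambda_k)^\dagger}$.

**Lemma 10.** *In step 3, if $\nu_k\le1/8$ and $\epsilon\le1/8$, then $\nu_{k+1}\le\nu_k^2+2\epsilon\nu_k$.*

We can now state the main result.

**Theorem 1.** *Let $\mathcal G$ be connected, let Assumption 1 hold, and put $\Lambda=\ln\big(mK(2+\delta\Gamma\|g(\lambda_0)\|_1)\big)$. There is an absolute constant $C$ such that, for every solver precision $\epsilon\le e^{-C\Lambda}$, Algorithm 4 has the following three phases.*

1. ***Continuation Phase:*** *Step 2 ends with $\nu_1\le1/8$ after $O(h_\star\Lambda^2)$ solves, where $h_\star$ is defined by (2).*
2. ***Quadratic Phase:*** *While $\nu_k\ge\epsilon$, we have $\nu_{k+1}\le3\nu_k^2$.*
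3. ***Terminal Phase:*** *Once $\nu_k\le\epsilon$, we have $\nu_{k+1}\le3\epsilon\nu_k$.*

*Proof.* We begin with the **Continuation Phase**. Let $u_\sigma$ minimize $Q_\sigma$. Whenever the loop condition is tested,
$$\|\nabla Q(v)+\sigma v\|_\infty\le\sigma.\tag{10}$$
This holds initially, and Lemma 5 restores it after each stage; we verify (7) below. By (6) and Lemma 1, it implies $\|v-u_\sigma\|_\infty\le1$.

Let $u^*$ be any minimizer of $Q$. Averaging the Hessian along a segment gives a Laplacian $L$ with $L(u_\sigma-u^*)=\nabla Q(u_\sigma)=-\sigma u_\sigma$. Therefore
$$u_\sigma=\big(I-(I+L/\sigma)^{-1}\big)u^*.\tag{11}$$
By Lemma 1, the matrix in (11) has norm at most two on both $\ell_1$ and $\ell_\infty$.

Consider a stage just after $\sigma$ has been halved. By (10), $\|c+v\|_\infty\le2$, so $\|c+u_{2\sigma}\|_\infty\le3$. Choose $u^*$ of index $h_\star$, split it as in Lemma 3, and apply the matrix in (11) to each part. This gives $c=c'+c''$ with
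$$\|c'\|_1\le2h_\star^2,\qquad\|c''\|_\infty\le2h_\star+3 .$$
Hence $\mathfrak h(c)\le5h_\star$, and every stage has $h\le10h_\star$.

To count stages, let $B=\|\nabla Q(0)\|_1=\delta\Gamma\|g(\lambda_0)\|_1$, and now take $u^*\perp\mathbf 1$. We have $L'u^*=-\nabla Q(0)$ for a Laplacian $L'$ with weights at least one. Lemma 2 bounds every voltage of $u^*$ by $B/2$. Thus $\|u^*\|_\infty\le nB$ and $h_\star\le1+nB$. By (10) and (11),
$$\|\nabla Q(v)\|_1\le n\sigma(1+\|v\|_\infty)\le2n\sigma(1+nB).$$
A stage is therefore entered only if $\sigma>1/(16n^{3/2}(1+nB))$. Since $\sigma\le B$ initially, there are $O(\Lambda)$ stages, and each has $\log(mh\Theta)=O(\Lambda)$. So (7) holds for large $C$, and Lemma 5 gives $O(h_\star\Lambda^2)$ solves in total.

For $r\perp\mathbf 1$ and any $y$, we have $r^{\mathsf T}y\le\|r\|_1(\max y-\min y)\le\|r\|_1\sqrt n\,\|y\|_{\mathcal L}$. Since $\nabla^2Q\succeq\mathcal L$, on exit
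$$\nu_1=\|\nabla Q(v)\|_{\nabla^2Q(v)^\dagger}\le\sqrt n\,\|\nabla Q(v)\|_1\le1/8 .$$

Lemma 10 now gives $\nu_{k+1}\le\frac38\nu_k$, so it applies at every later step. In the **Quadratic Phase**, $2\epsilon\nu_k\le2\nu_k^2$. In the **Terminal Phase**, $\nu_k^2\le\epsilon\nu_k$. These give the two remaining claims. ∎

We next express the total count through distances, the initial gradient, and the dual gap.

**Corollary 1.** *For $0<\eta\le1/8$ and $\epsilon\le\min\{\eta,e^{-C\Lambda}\}$, Algorithm 4 reaches $\nu_k\le\eta$ after $O(h_\star\Lambda^2+\log\log(1/\eta))$ solves. Unless $h_\star=1$, for every $p\in[1,\infty]$,*
$$h_\star\le R_p^{\frac p{p+1}}\le\left(\frac{16\,\delta\Gamma\,\|g(\lambda_0)\|_p\log_2n}{\mu_2}\right)^{\frac p{p+1}},\qquad\text{and}\qquad h_\star\le Z^{1/3}.$$

*Proof.* In the quadratic phase, $3\nu_{k+1}\le(3\nu_k)^2$ and $3\nu_1\le3/8$, which gives the count. The first inequality is Lemma 3. The second is Lemma 1 applied to $L'u^*=-\nabla Q(0)$. Finally, $q$ is $(\mu_2/\Gamma)$-strongly convex on $\mathbf 1^\perp$, so $R_2^2\le Z$. ∎

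In the parameters of [1], the bound (1) thus becomes $\tilde O(1+Z^{1/3})$. The terminal contraction factor, which there is at least $\sqrt{1-(\mu_2/(K\mu_n))^2}$, becomes $3\epsilon$.

Each solve is accompanied by $O(\Lambda^2)$ exchanges between neighbors and $O(\Lambda)$ network-wide sums or maxima. Every system has the sparsity pattern of $\mathcal G$. Its condition number on $\mathbf 1^\perp$ is at most $K\mu_n/\mu_2$, as for the dual Hessian. The cost of one solve depends on the chosen solver; see [1], [18].

## VI. A MATCHING LOWER BOUND

We now show that the exponents cannot be lowered by methods that discover the costs along their iterates and have no preferred labels or signs.

**Definition 4.** A *symmetric method* initially knows $\mathcal G$, $b$, $\lambda_0$, $\gamma,\Gamma,\delta$, and the germ of each $\Phi_e$ at $x_e(\lambda_0)$. In iteration $k$ it chooses $\lambda_k$ by an arbitrary deterministic computation. It then learns the entire cost of every edge with $x_e(\lambda_k)\ne x_e(\lambda_0)$. Its rule must commute with renaming nodes, reorienting edges, and the sign change $(b,\lambda,\Phi_e(\cdot))\mapsto(-b,-\lambda,\Phi_e(-\,\cdot))$.

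Linear algebra is free in this model. It covers gradient, accelerated, damped Newton, cubic and trust-region methods, including line searches. With exact solves it also covers Algorithm 4, at $O(1)$ iterations per solve. It excludes randomized methods and those that use global descriptions of the costs, such as epigraph barriers. The proof adapts the chain technique of [10], [19] to networks.

**Theorem 2.** *For every sufficiently large integer $T$, there is an instance satisfying Assumption 1 on a non-bipartite graph with $\mu_2\ge1$ and $\Lambda=O(\log T)$, such that*
$$R_p^{p/(p+1)}\le17\,T\ln T\qquad\text{for all }p\in[1,\infty],$$
*and every symmetric method has $\|g(\lambda_k)\|_1>\frac12\|g(\lambda_0)\|_1$ for all $k<T$.*

*Proof.* Take levels $j=1,\dots,T$, each with two nodes $j^+$ and $j^-$. Join consecutive levels by all four edges, and join a hub to every node. The graph contains triangles and a spanning star, so it is non-bipartite and $\mu_2\ge1$.

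Let $\beta=40T^2\ln T$ and $K=2\beta$. Place supply $\beta$ at $1^+$ and demand $\beta$ at $1^-$, and let $\lambda_0=0$. An edge between level nodes of equal sign has the even cost with $\Phi(0)=0$ and
$$1/\ddot\Phi(x)=\min\{K,\max\{1,|x|\}\}.$$
All other edges have cost $x^2/2$. Then $\delta=\Gamma=1$, $\gamma=1/K$, $\|g(\lambda_0)\|_1=2\beta$, and all costs agree near zero.

Swapping $j^+$ with $j^-$ at all levels, followed by the sign change, preserves the instance. Hence all iterates are *antisymmetric*: they vanish at the hub and take values $\pm y_j$ at $j^\pm$. The same holds for the unique optimum $\lambda^*\perp\mathbf 1$.

Suppose that $\lambda_0,\dots,\lambda_k$ vanish on all levels beyond $k$. For $j\ge k+2$, no edge meeting level $j$ has been revealed. Swapping $j^+$ with $j^-$ at this level alone therefore preserves everything the method knows. So $\lambda_{k+1}$ has equal values at these two nodes, and both are zero by antisymmetry. By induction, $y_T=0$ for every iterate with $k<T$.

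Now let $\lambda$ be antisymmetric with $\|g(\lambda)\|_1\le\beta$. The flow $x(\lambda)$ is downhill and $\|Ax(\lambda)\|_1\le3\beta$, so $|x_e|\le K$ by Lemma 2. For large $T$ it follows that
$$|y_j-y_{j+1}|\le1+\ln K\le3\ln T.\tag{12}$$
The net flow out of $\{1^+,\dots,T^+\}$ is
$$\sum_jy_j+2\sum_{j<T}(y_j+y_{j+1})=\sum_jm_jy_j,\qquad m_j\in\{3,5\}.$$
It is at least $\beta/2$, since $g(\lambda)$ is antisymmetric. If $y_T=0$, then (12) bounds it by $15T^2\ln T<\beta/2$. Thus no iterate with $k<T$ has $\|g\|_1\le\beta$.

At the optimum, (12) holds and $\sum_jm_jy_j=\beta$. Hence $\|\lambda^*\|_\infty\le\beta/(3T)+3T\ln T\le17T\ln T$. As $\lambda^*$ has at most $2T$ nonzero entries, $R_p\le(17T\ln T)^{1+1/p}$. ∎

## VII. CONCLUSIONS

We gave a second order method for network flow optimization that reaches quadratic convergence after $\tilde O(h_\star)$ approximate linear solves. Treating the concentrated and diffuse parts of the imbalance separately yields the exponent $p/(p+1)$ in every $\ell_p$ norm, down to $1/2$ at $p=1$. These exponents are optimal for symmetric methods. It remains open whether global knowledge of the costs allows smaller ones without polynomial dependence on $K$ or the network size.

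## APPENDIX

**Proof of Lemma 1.** If $(I+L)y=r$ and $y_i$ is the smallest entry of $y$, then $(Ly)_i\le0$, so $y_i\ge r_i$. Hence $(I+L)^{-1}$ is entrywise nonnegative. It is symmetric and fixes $\mathbf 1$, so it is doubly stochastic. This proves part 1.

For part 2 we use Stampacchia's truncation argument. Let $Ly=r\neq0$, with $y$ shifted to have median zero. For $t\ge0$, put $\phi=(y-t)_+$ and $N(t)=|\{i:y_i>t\}|\le n/2$. Since $(\mathbf 1^{\mathsf T}\phi)^2\le\frac n2\|\phi\|_2^2$,
$$\tfrac{\mu_2}2\|\phi\|_2^2\le\phi^{\mathsf T}\mathcal L\phi\le\phi^{\mathsf T}Ly\le\|r\|_\infty\sqrt{N(t)}\,\|\phi\|_2 .$$
With $t_0=4\|r\|_\infty/\mu_2$, this gives $N(t+t_0)\le\|\phi\|_2^2/t_0^2\le N(t)/4$. Thus $\max y\le t_0\lceil\log_4n\rceil\le t_0\log_2n$, and likewise for $-y$.

Consequently $\|L^\dagger r\|_\infty\le8\mu_2^{-1}(\log_2n)\|r\|_\infty$ for $r\perp\mathbf 1$. Projecting a general $r$ onto $\mathbf 1^\perp$ costs a factor of two. Symmetry gives the case $p=1$, and the Riesz–Thorin theorem gives all $p$. ∎

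**Proof of Lemma 2.** A downhill flow has no directed cycle. It therefore decomposes, without cancellation, into simple paths of total value $\frac12\|Ax\|_1$. Each path uses an edge at most once and has at most two edges at any node. Inequality (3) follows from $(v_i-v_j)^2\le2v_i^2+2v_j^2$. ∎

**Proof of Lemma 3.** The vector $[v]_h$ is an $\ell_1$-nearest point to $v$ in $[-h,h]^n$, and its distance from $v$ is nonincreasing in $h$. This gives the equivalence. For finite $p$, $\|v-[v]_h\|_1\le\|v\|_p^p/h^{p-1}$, which is at most $h^2$ when $h^{p+1}\ge\|v\|_p^p$. The case $p=\infty$ is immediate. ∎

**Proof of Lemma 4.** With $\lambda=\lambda_0+v/\delta$, take
$$\psi_e(s)=\frac{\delta\Gamma}\sigma\Big[\dot\Phi_e^{-1}\big((A^{\mathsf T}\lambda)_e+s/\delta\big)-x_e(\lambda)\Big].$$
Then $w_e=\Gamma/(\sigma\ddot\Phi_e)\in[1/\sigma,K/\sigma]$, and (4) restates the Lipschitz condition of Assumption 1. The value of $\Theta$ follows from $\mathcal L\preceq2mI$.

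By (4), $w_e$ is locally Lipschitz with $|w_e'|\le w_e$ almost everywhere. So $\ln w_e$ is 1-Lipschitz, and (5) follows edge by edge. The weights of $\nabla^2Q$ are those obtained with $\sigma=1$. ∎

**Proof of Lemma 6.** By (8), $\chi'(s_e^\circ)=[s_e^\circ]_1$, so $\nabla_uG(u^\circ,0)=\nabla f(u^\circ)=0$. By (8) and (9), $\varphi(s^\circ)\in\mathcal X$, so $S(r)\ge\varphi(s^\circ)^{\mathsf T}r$. Put $v=u-u^\circ$. Convexity of $\Upsilon$ then gives
$$\Delta(u,r)\ge f_0(u)-f_0(u^\circ)-\nabla f_0(u^\circ)^{\mathsf T}v .$$

Let $E_0=\{e:|s_e^\circ|\le\frac12\}$. For $e\in E_0$ and any $t$,
$$|\chi'(s_e^\circ+t)-\chi'(s_e^\circ)|\ge\min\{|t|,\tfrac12\}+(|t|-F-\tfrac12)_+\ge\frac{|t|}{3F}.$$
Integrating, and using convexity of $\chi$ on the other edges, we get
$$\Delta(u,r)\ge\tfrac12\|v\|_2^2+\frac1{36F}\sum_{e\in E_0}a_e(A^{\mathsf T}v)_e^2 .$$

For $e\notin E_0$, Lemma 4 gives $|x_e^\circ|\ge a_e\int_0^{1/2}\exp(-t)\,dt\ge a_e/3$. By (3) and (8), $\sum_{e\notin E_0}a_e(A^{\mathsf T}v)_e^2\le12F\|v\|_2^2$. Therefore
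$$\|v\|_P^2\le2\sum_{e\in E_0}a_e(A^{\mathsf T}v)_e^2+164F\|v\|_2^2\le328F\,\Delta(u,r).\qquad∎$$

**Proof of Lemma 7.** An open node has load below $8F$ before an update, and hence at most $17F$ after it. The load of a closed node never changes.

Call $|\varphi_e(s_e-[s_e]_\tau)|$ the cap of $e$ at level $\tau$. Caps start at zero, grow as $\tau$ falls, and are never exceeded. Thus $\rho_e$ lies between $0$ and $s_e$, and $x_e\rho_e\ge0$. An edge whose ends remain open throughout a level reaches its cap, since otherwise its flow would be at least $(20m-1)F/m>17F$.

Let $\tau_i$ be the level at which $i$ closes, with $\tau_i=0$ if it never does. For $e=(i,j)$, let $\tau_e=\max\{\tau_i,\tau_j\}$.

- If $\tau_e>0$, then $|x_e|$ lies between its caps at levels $2\tau_e$ and $\tau_e$. So $|\rho_e|\le2\tau_e$, and $|\rho_e|\ge\tau_e$ whenever $x_e\ne0$.
- If $\tau_e=0$, the last cap is reached, so $|\rho_e|\le\zeta/(nF)$.

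Consequently,
$$x^{\mathsf T}\rho\ge\sum_e|x_e|\tau_e\ge\tfrac12\sum_i\tau_i\ell_i(x)\ge4F\sum_i\tau_i .$$
Any $x'\in\mathcal X$ has $\|x'\|_1\le nF$, and therefore
$$x'^{\mathsf T}\rho\le2\sum_i\tau_i\ell_i(x')+\zeta\le4F\sum_i\tau_i+\zeta.\qquad∎$$

**Proof of Lemma 8.** Consider one inner step from $(u,z,r)$ to $(u^+,z^+,r^+)$. Put
$$s=A^{\mathsf T}y-r',\quad x=\varphi(s),\quad s^+=s+A^{\mathsf T}d-\rho^+,\quad x^+=\varphi(s^+).$$
The flows $x$ and $x^+$ are those of the two calls to Trim. The gradient of $G$ at $(y,r')$ is $(\hat g,-x)$, where $\hat g=\nabla f_0(y)+Ax$.

*Coupling.* Convexity of $G$ gives
$$(1-\theta)G(u,r)+\theta G(u^\circ,0)\ge G(y,r')+\theta\hat g^{\mathsf T}(u^\circ-z)+x^{\mathsf T}\rho .$$
Since $S$ is a norm, Lemma 7 gives $S(r')\le(1-\theta)S(r)+x^{\mathsf T}\rho+\zeta$. The terms $x^{\mathsf T}\rho$ cancel, leaving
$$\Delta(y,r')\le(1-\theta)\Delta(u,r)+\theta\hat g^{\mathsf T}(z-u^\circ)+\zeta.\tag{13}$$

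*Descent.* By (9), $\varphi_e'\le\omega_e:=a_e+2|x_e|+2|x_e^+|$ between $s_e$ and $s_e^+$. Hence
$$\Upsilon(s)\ge\Upsilon(s^+)+x^{+\mathsf T}(s-s^+)+\sum_e\frac{(x_e^+-x_e)^2}{2\omega_e}.$$
Substitute $s-s^+=\rho^+-A^{\mathsf T}d$, and apply Young's inequality to $(x^+-x)^{\mathsf T}A^{\mathsf T}d$. This yields
$$\Upsilon(s^+)+x^{+\mathsf T}\rho^+\le\Upsilon(s)+x^{\mathsf T}A^{\mathsf T}d+\tfrac12\sum_e\omega_e(A^{\mathsf T}d)_e^2 .$$
Let $H_0=A\,\mathrm{diag}(a)A^{\mathsf T}$. By (3) and Lemma 7, the last sum is at most $d^{\mathsf T}(H_0+136FI)d$. Since $\chi'$ is 1-Lipschitz,
$$f_0(y+d)\le f_0(y)+\nabla f_0(y)^{\mathsf T}d+\tfrac12d^{\mathsf T}(\tfrac16H_0+I)d .$$
Also $S(r^+)\le S(r')+x^{+\mathsf T}\rho^++\zeta$. Adding these bounds gives
$$\Delta(u^+,r^+)\le\Delta(y,r')+\hat g^{\mathsf T}d+\tfrac12\|d\|_P^2+\zeta.\tag{14}$$

*One run.* Let $\Delta_k\ge0$ be the gap after $k$ inner steps, and $D_k=\|z_k-u^\circ\|_P$. Write $d=-P^{-1}\hat g+\xi$. Then
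$$\|\xi\|_P\le2\epsilon\|d\|_P\le2\epsilon\theta(D_k+D_{k+1}).$$
Combining (13) and (14) with $z_{k+1}=z_k+d/\theta$,
$$\begin{aligned}\Delta_{k+1}-(1-\theta)\Delta_k-2\zeta&\le\theta\hat g^{\mathsf T}(z_{k+1}-u^\circ)+\tfrac12\|d\|_P^2\\&=\tfrac{\theta^2}2(D_k^2-D_{k+1}^2)+\theta\,\xi^{\mathsf T}P(z_{k+1}-u^\circ)\\&\le\tfrac{\theta^2}2\big((1+2\epsilon)D_k^2-(1-6\epsilon)D_{k+1}^2\big).\end{aligned}$$
Set $V_k=\frac{k(k+2)}4\Delta_k+\frac12D_k^2$. Dividing by $\theta^2$ and using $(k+2)^2\ge(k+1)(k+3)$ gives
$$(1-6\epsilon)V_{k+1}\le(1+2\epsilon)V_k+T^2\zeta .$$
By (7), $\epsilon\le1/(20T)$, so $\big(\frac{1+2\epsilon}{1-6\epsilon}\big)^T\le(1+12\epsilon)^T\le2$. Thus $V_k\le D_0^2+2T^3\zeta$ for all $k\le T$. Lemma 6 now gives
$$\|u_T-u^\circ\|_P^2\le328F\Big(\frac{4D_0^2}{T^2}+8T\zeta\Big)\le\frac{D_0^2}2+\frac1{4\Theta^2}.$$

*Restarts.* Initially $\|u^\circ\|_P^2\le(2\Theta+140F)F^2$. After the prescribed number of runs, $\|u-u^\circ\|_2\le\|u-u^\circ\|_P\le1/\Theta$, so $\|\nabla f(u)\|_\infty\le1$.

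The bound on $V_k$ keeps all $z$ and $d$ polynomially bounded. The two inputs to Trim are $(1-\theta)(A^{\mathsf T}u-r)+\theta A^{\mathsf T}z$ and $s+A^{\mathsf T}d$, and trimming only shrinks entries. So the inputs grow by a polynomial additive amount per step, over at most $T$ steps. ∎

**Proof of Lemma 9.** Let $\alpha=1/40$, $M_0=\nabla^2f(u)$, and
$$W(d)=\nabla f(u+d)-\nabla f(u)+r=M(u,d)d+r .$$
By strong convexity, $W$ has a unique zero $d^*$. It is a fixed point of $J(d)=-M(u,d)^{-1}r$. Lemma 1 gives $\|J(d)\|_\infty\le\alpha$ for every $d$.

Since $M(u,d)\succeq I$, the solver error is at most $\epsilon\|r\|_2\le\epsilon\alpha\sqrt n\le\alpha$ in the $M(u,d)$ norm, and hence in $\ell_\infty$. All iterates thus lie in the box $\|d\|_\infty\le2\alpha$. By (5), all Hessians on this box lie between $e^{-0.1}M_0$ and $e^{0.1}M_0$.

For $d$ in the box, $W(d)=M'(d-d^*)$, where $M'$ is an average of such Hessians. Hence
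$$J(d)-d^*=M(u,d)^{-1}\big(M(u,d)-M'\big)(d-d^*),$$
$$\|J(d)-d^*\|_{M_0}\le(e^{0.2}-1)\|d-d^*\|_{M_0}\le\tfrac14\|d-d^*\|_{M_0}.$$
In the $M_0$ norm, the initial error is at most $2\alpha\sqrt n$ and each solver error is at most $2\epsilon\alpha\sqrt n$. After $j=\lceil\log_4(10\Theta\sqrt n)\rceil$ steps,
$$\|W(d)\|_\infty\le\Theta\|d-d^*\|_{M_0}\le2\alpha\Theta\sqrt n\,\big(4^{-j}+\tfrac43\epsilon\big)\le\alpha/2 .$$
Finally, $\nabla f(u+d)=(\nabla f(u)-r)+W(d)$, and $\|\nabla f(u)-r\|_\infty=\|\nabla f(u)\|_\infty-\alpha$. ∎

**Proof of Lemma 10.** Work with $Q$ at the current point $u$. Let $H=\nabla^2Q(u)$, let $d$ be the step, and put $t=\|d\|_H\le(1+\epsilon)\nu_k\le9/64$. Since $H\succeq\mathcal L$, we have $\|A^{\mathsf T}d\|_\infty\le t$. Now
$$\nabla Q(u+d)=(\nabla Q(u)+Hd)+\int_0^1\big(\nabla^2Q(u+sd)-H\big)d\;ds .$$
By (5), its $H^\dagger$ norm is at most $\epsilon\nu_k+e^t-1-t$. Passing to the new Hessian costs a factor $e^{t/2}\le1.08$. Also $e^t-1-t\le0.53\,t^2\le0.68\,\nu_k^2$. The claim follows. ∎

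## REFERENCES

[1] R. Tutunov, H. Bou Ammar, A. Jadbabaie, "Fast, accurate second order methods for network optimization," arXiv:1503.06883, 2015.

[2] M. Zargham, A. Ribeiro, A. Jadbabaie, A. Ozdaglar, "Accelerated dual descent for network optimization," arXiv:1104.1157, 2011.

[3] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Stat.*, 2010.

[4] M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," *FOCS*, 2017.

[5] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson, "Much faster algorithms for matrix scaling," *FOCS*, 2017.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, "Acceleration with a ball optimization oracle," *NeurIPS*, 2020.

[7] N. Doikov, "Minimizing quasi-self-concordant functions by gradient regularization of Newton method," arXiv:2308.14742, 2023.

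[8] J. P. Contreras, C. Guzmán, D. Martínez-Rubio, "Non-Euclidean high-order smooth convex optimization," *COLT*, 2025.

[9] D. Adil, B. Bullins, S. Sachdeva, "Unifying width-reduced methods for quasi-self-concordant optimization," arXiv:2107.02432, 2021.

[10] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[11] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," arXiv:2203.00671, 2022.

[12] U. Marteau-Ferey, F. Bach, A. Rudi, "Globally convergent Newton methods for ill-conditioned generalized self-concordant losses," *NeurIPS*, 2019.

[13] P. Bénilan, M. G. Crandall, "Completely accretive operators," in *Semigroup Theory and Evolution Equations*, Dekker, 1991.

[14] J. Zhang, T. He, S. Sra, A. Jadbabaie, "Why gradient clipping accelerates training: a theoretical justification for adaptivity," *ICLR*, 2020.

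[15] R. S. Dembo, S. C. Eisenstat, T. Steihaug, "Inexact Newton methods," *SIAM J. Numer. Anal.*, 1982.

[16] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[17] C.-H. Liu, A. Sidford, T.-W. Tu, "Near-optimal parallel M-matrix scaling," arXiv:2610.22302, 2026.

[18] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," arXiv:2012.15675, 2021.

[19] Y. Arjevani, O. Shamir, R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, 2019.
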